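# Bandit Convex Optimization with Discounted Unbounded Memory Has Minimax Regret $(T/\log T)^{2/3}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Bandit Convex Optimization with Unbounded Memory (BCO-UM), each loss depends on all of the learner's decisions so far, and only the value of the loss is revealed. For Lipschitz convex losses and geometrically discounted memory, Cha gave a regret bound of order $T^{2/3}$, up to logarithmic factors. Cha asked whether this can be lowered against an oblivious adversary, and suggested that $\Omega(T^{2/3})$ may be a lower bound.

We show that it can be lowered, and determine by how much. For bounded losses in every fixed dimension, the minimax regret is $\Theta((T/\log T)^{2/3})$, for both finite and discounted memory. Our upper and lower bounds also match in the memory length or discount factor, the Lipschitz constant, and the diameter. The upper bound needs neither smoothness nor strong convexity, and it is polynomial in the dimension. The same rate was recently found by Gan for finitely many arms with switching costs. To reach it for convex losses, we prove an exploration inequality that removes the logarithmic cost of searching a continuous decision set.

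## CCS CONCEPTS

• **Theory of computation** → **Online learning algorithms**; • **Mathematics of computing** → **Convex optimization**.

## KEYWORDS

Bandit Feedback, Losses with Memory, Minimax Regret

## 1 INTRODUCTION

A control input keeps acting on a system long after it is applied, and a recommendation shapes how a user reacts to later ones. In both cases the decision maker sees only the cost of what was actually done. BCO-UM models such problems as a game of $T$ rounds. The learner's decisions drive a linear history, each loss is a convex function of that history, and the learner competes with the best constant decision. The version in which only the last $H$ decisions matter is called BCO-M.

Cha [9] treats discounted memory by truncating the history to $\log T/(1-\rho)$ terms, where $\rho$ is the discount factor. This gives regret $\tilde O(T^{3/4})$ in Theorem 3.3 of that paper and, with the BCO-M bound of its Theorem 3.4, regret $\tilde O(T^{2/3})$. The latter bound comes from holding each decision of a memoryless algorithm for about $\tau$ rounds. The resulting guarantee is at best of order $\sqrt{T\tau}+T/\tau$, so a better memoryless algorithm cannot bring it below $T^{2/3}$.

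In this paper we find the exact order of the regret. Let $H=\lceil 1/(1-\rho)\rceil$ with $\rho\ge 1/2$, or let $H\ge2$ be the finite memory length. Consider $L$-Lipschitz convex losses, bounded as in Section 2, and a decision set of diameter $D$ in $\mathbb R^d$. Once $T/H$ exceeds a universal constant, we prove that

$$
c\,LDH^{5/6}\Big(\frac{T}{\log(T/H)}\Big)^{2/3}\le \text{minimax regret}\le Cd^7LDH^{5/6}\Big(\frac{T}{\log(T/H)}\Big)^{2/3},
$$

where $c,C>0$ are universal. The upper bound extends to all exponentially stable history dynamics, without the shift structure assumed in [9]. Our learner is defined through a minimax argument, and we do not claim that it is computationally efficient.

The proof has two parts. First, a few moves between two decisions suffice to estimate their loss difference with noise variance of order $1/\log^2T$. Second, locating the optimum in a continuous set takes about $d\log T$ bits of information, and paying full price for each bit would forfeit part of this gain. We show that fine information can be gathered with short moves, which are cheap. The total price is then that of $O(d^3)$ bits, whatever the horizon.

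### 1.1 Related work

The unbounded memory framework is due to Kumar et al. [13], and Gradu et al. [12] gave a $T^{3/4}$ bound for BCO-M. For general convex losses, the best earlier bound that we know is $\tilde O(dT^{2/3})$. It follows by combining the mini-batching of Arora et al. [1] with the $\tilde O(d^{3/2}\sqrt T)$ memoryless algorithm of Bakhtiari et al. [3]. Our bound has a worse dependence on $d$, and is of strictly smaller order in $T$ for every $d$. Rates of $\tilde O(\sqrt T)$ are available under curvature and smoothness assumptions [7, 16, 17].

The closest work is that of Gan [11], who shows that $K$-armed bandits with switching costs have minimax regret of order $K^{1/3}(T/\log(2+T/K))^{2/3}$ for $T\ge K$. The rate, and the idea of giving more weight to observations near a random switching time, appear there first. Gan also uses short detours to offset temporal correlation, and our Track option serves a related purpose. That theorem does not yield ours by discretization, since the number of arms would grow polynomially in $T$. Our main new ingredient is Lemma 3.6.

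Our lower bound adapts the multi-scale random walk of Dekel et al. [10] to bounded convex losses. They obtained $\Omega(T^{2/3}/\log T)$ for finitely many arms, which Gan sharpened. Suggala et al. [16] give a $\tilde\Omega(T^{2/3})$ bound on a continuous domain. The $\Omega(T^{2/3})$ bound of Cesa-Bianchi et al. [8] lets the losses drift out of every fixed interval, so it does not conflict with our result.

We use minimax duality and the information analysis of Russo and Van Roy [15], as in [4, 5, 14]. Comparing convex functions along lines through a level set follows [5, 14]. Smoothing a point toward a random point follows [6], and tracking information at several resolutions is the idea of chained mutual information [2].

## 2 PRELIMINARIES

An instance is a tuple $(\mathcal X,\mathcal H,A,B)$. Here $\mathcal X\subset\mathbb R^d$ is a convex body of Euclidean diameter $D$, $\mathcal H$ is a normed space, and $A:\mathcal H\to\mathcal H$ and $B:\mathbb R^d\to\mathcal H$ are linear. Starting from $h_0=0$, in round $t$ the learner picks $x_t\in\mathcal X$, the history becomes $h_t=Ah_{t-1}+Bx_t$, and the learner pays and observes $f_t(h_t)$.

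**Definition 2.1.** The loss in round $t$ of the constant decision $x$ is $\tilde f_t(x)=f_t\big(\sum_{i=0}^{t-1}A^iBx\big)$.

**Definition 2.2.** The regret of an algorithm $\mathcal A$ is
$$\mathrm{Regret}_{\mathcal A}=\sum_{t=1}^T f_t(h_t)-\min_{x\in\mathcal X}\sum_{t=1}^T\tilde f_t(x).$$

We make the following assumptions, for a number $G>0$ and a positive integer $H$.

1. The learner knows $\mathcal X$, $T$, $G$ and $H$.
2. The functions $f_t:\mathcal H\to\mathbb R$ are convex, $L$-Lipschitz, and fixed before play begins.
3. For all $0\le j\le k$ and $v_j,\dots,v_k\in\mathbb R^d$, we have $L\big\|\sum_{i=j}^kA^iBv_i\big\|\le Ge^{-j/H}\max_i|v_i|$.
4. Every sequence of decisions gives $f_t(h_t)\in[0,GD]$.

Assumption 3 holds, for suitable $G$ and $H$, whenever $A$ is bounded with spectral radius below 1. A bound on the losses is not listed in [9], but the bandit subroutines used there need one. Without it, the adversary could hide all feedback by adding large random constants. A larger range is covered by increasing $G$.

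Logarithms are natural, and $C,c$ denote positive universal constants that may change between lines. We write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$, and use $\mathrm{Ent}$ for entropy and $I$ for mutual information.

## 3 ALGORITHM AND REGRET ANALYSIS

We first record the two models studied in [9]. Both use the $\ell_2$ norm on histories.

**Definition 3.1.** In the *$\rho$-discounted model*, $h_t=(x_t,\rho x_{t-1},\rho^2x_{t-2},\dots)$, and we set $H=\lceil1/(1-\rho)\rceil$ and $G=L\sqrt H$. In the *finite memory model*, $h_t=(x_t,\dots,x_{t-H+1})$, and we set $G=eL\sqrt H$. Entries from before round 1 are zero.

Assumption 3 holds in the first model because $\rho^j/\sqrt{1-\rho^2}\le\sqrt He^{-j/H}$. It holds in the second because $A^iB=0$ for $i\ge H$.

For the rest of this section we rescale so that $G=D=1$, and put $n=T/H$. Each $\tilde f_t$ is then convex, 1-Lipschitz and $[0,1]$-valued. Assumption 3 gives

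$$|f_t(h_t)-\tilde f_t(x_t)|\le e^{-j/H}\quad\text{if }x_{t-j+1}=\dots=x_t. \tag{1}$$

For every interval of rounds $[s,s']$ it also gives

$$\sum_{t=s}^{s'}|f_t(h_t)-\tilde f_t(x_t)|\le H\Big(1+\sum_{t=s+1}^{s'}|x_t-x_{t-1}|\Big). \tag{2}$$

To see (2), write
$$h_t-\sum_{i=0}^{t-1}A^iBx_t=\sum_{i=t-s+1}^{t-1}A^iB(x_{t-i}-x_s)+\sum_{u=s+1}^{t}\ \sum_{i=t-u+1}^{t-1}A^iB(x_{u-1}-x_u).$$
Then apply Assumption 3 to each sum over $i$ and use $\sum_{j\ge1}e^{-j/H}\le H$.

Lemma 3.4 below supplies a mini-batching algorithm $\mathcal B$. On any interval of $\nu H$ rounds with $\nu\ge2$, whatever was played earlier, it satisfies

$$\mathbb E\sum_t f_t(h_t)\le\min_{x\in\mathcal X}\sum_t\tilde f_t(x)+Cd^{5/3}H\nu^{2/3}\log\nu. \tag{3}$$

The construction uses large universal constants $C_0,C_1,C_2$, chosen in this order. If $\log n\le C_2d^3$, our learner simply runs $\mathcal B$. Otherwise, set
$$a=\lfloor n^{1/120}\rfloor,\qquad \varepsilon_0=d^7(n\log^2n)^{-1/3},\qquad \ell=H\lceil\log n\rceil.$$
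We take $C_2$ so large that, for each of the finitely many constants $C$ for which we need it,

$$(Cd\log n)^{Cd^2}\le a,\qquad\text{and in particular}\qquad n^{-2/5}\le\varepsilon_0\le a^{-39}. \tag{4}$$

Time is divided as follows.

- A *slot* has $a^{12}H$ rounds.
- A *frame* has $2a+2$ slots.
- A *window* has $2a^2$ frames. Its length in rounds is $w\le8a^{15}H$.
- A *batch* has $\ell$ opening rounds followed by a *body* of $\tau$ rounds, divided into windows. Here $\tau$ is the least multiple of $w$ that is at least $aH/\varepsilon_0$, so $aH\le\tau\varepsilon_0\le2aH$.

Fix a $1/n$-net $\mathcal N\subset\mathcal X$ with at most $(3n)^d$ points. In each batch the learner runs one *option*, which returns a *signal*. The option Track plays a fixed point in the opening rounds, restarts $\mathcal B$ in every slot, and returns 0. The other options are the following probes.

**Algorithm 1** Probe$(z,x,x')$, for $z,x,x'\in\mathcal N$

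1. Set $N=\min\{a^2,\lceil a/|x-x'|\rceil\}$, with $N=a^2$ if $x=x'$. Set $S=\sum_{s=1}^a1/s$.
2. Choose a window uniformly. Schedule one of $x,x'$ throughout it, chosen by a fair coin. Schedule $z$ in the rest of the batch.
3. Choose the odd or the even frames of the window by a fair coin. Select $N$ of these $a^2$ frames uniformly without replacement.
4. In each selected frame, index the slots by $\mathbb Z_{2a+2}$ and draw an independent uniform $u\in\mathbb Z_{2a+2}$. Overwrite the schedule with $x$ in slots $u,\dots,u+a$ and with $x'$ in the other slots.
5. Overwrite the $\ell$ rounds before each selected frame with the decision of that frame's first slot.
6. Play the schedule. In each selected frame let $y_i$ be the average observed loss in slot $i$, and compute
$$\hat e=\frac1S\sum_{s=1}^a\frac{y_{u+s}-y_{u-s}}{s}.$$
7. Average the $N$ values of $\hat e$. Round the result at random, without bias, to a neighboring multiple of $a^{-2}$. Return this signal $Z\in[-1,1]$.

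Line 1 makes more comparisons when the two points are close. Line 5 lets the memory settle before a frame begins. Line 6 applies a discrete Hilbert transform, which amplifies the difference between $x$ and $x'$ by $S\approx\log a$ while amplifying their common fluctuations only by a constant.

A *policy* maps the earlier signals to the next option. There are finitely many policies, so the distribution in line 1 below exists.

**Algorithm 2** BCO with Unbounded Memory

1. Draw a policy from a distribution that minimizes the worst-case expected regret of lines 2–3, over all operators and losses satisfying our assumptions.
2. In each complete batch, run the option chosen by the policy and record its signal.
3. Play a fixed point in any remaining rounds.

### 3.1 Regret Analysis

We measure progress by what the signals reveal about the best decision, giving much less weight to its fine digits.

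**Definition 3.2.** Let $\beta_0=C_0d^9$ and $\beta_j=2\beta_{j-1}^{150d}$. Let $J$ be the least $j\ge1$ with $\beta_{j-1}\ge\log n$. Put $\omega_0=1$ and $\omega_j=1/\beta_{j-1}$ for $j\ge1$.

For $j<J$, partition $\mathbb R^d$ into the largest half-open dyadic cubes of diameter at most $1/\beta_{j+1}$. Fix a representative in $\mathcal X$ for each cube that meets $\mathcal X$. For a random point $Y\in\mathcal X$, let $Y_j$ be the representative of its cube, and let $Y_J=Y$.

Thus $Y_{j-1}$ is a function of $Y_j$, and $|Y_j-Y_{j-1}|\le1/\beta_j$. Since $\beta_{J-1}\le\max\{\beta_0,2(\log n)^{150d}\}$, inequality (4) gives $\beta_J^3\le a$.

**Theorem 3.3.** *Suppose Assumptions 1–4 hold and $T\ge2H$. The learner $\mathcal A$ that runs $\mathcal B$ when $\log(T/H)\le C_2d^3$, and Algorithm 2 otherwise, satisfies*
$$\mathbb E[\mathrm{Regret}_{\mathcal A}]\le Cd^7\,GD\,H^{1/3}\Big(\frac{T}{\log(T/H)}\Big)^{2/3}.$$

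*Proof.* If $\log n\le C_2d^3$, the claim follows from (3), because $d^{5/3}(\log n)^{5/3}\le Cd^7$. In the other case we must prove the bound $CT\varepsilon_0$.

Each instance gives a bounded vector of expected regrets, with one entry per policy. Apply the minimax theorem to the simplex of distributions on policies and the closed convex hull of these vectors. It then suffices to find, for every finitely supported prior on instances, a policy with expected regret at most $CT\varepsilon_0$.

Fix such a prior, and let $Y$ minimize $\sum_t\tilde f_t$ over $\mathcal N$. Put $\Lambda=C_1T\varepsilon_0/d^3$. We use two inequalities. The first is

$$\sum_{j=0}^J\omega_j\,\mathrm{Ent}(Y_j)\le Cd^3. \tag{5}$$

The second says that in each batch, conditionally on the earlier signals, there is an option whose signal $Z$ satisfies

$$\mathbb E\sum_{t\in\text{batch}}\big(f_t(h_t)-\tilde f_t(Y)\big)\le CaH+\Lambda\sum_{j=0}^J\omega_jI(Y_j;Z). \tag{6}$$

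Define the policy batch by batch, always choosing such an option. By the chain rule, the expected information about $Y_j$, summed over batches, is at most $\mathrm{Ent}(Y_j)$. The complete batches therefore contribute at most $CaHT/\tau+C\Lambda d^3\le CT\varepsilon_0$. The remaining rounds contribute at most $2\tau$, and restricting the comparator to $\mathcal N$ costs at most $H$. Both are at most $T\varepsilon_0$ by (4).

To prove (5), note that for $j<J$ the variable $Y_j$ takes at most $(2\sqrt d\,\beta_{j+1}+2)^d\le\beta_{j+1}^{2d}$ values. Hence $\mathrm{Ent}(Y_0)\le Cd^2\log\beta_0\le Cd^3$. For $1\le j<J$ we get $\omega_j\mathrm{Ent}(Y_j)\le Cd^3(\log\beta_{j-1})/\beta_{j-1}$, and these terms sum to at most $Cd^3$. Finally, $\omega_J\mathrm{Ent}(Y_J)\le d\log(3n)/\log n\le2d$.

Inequality (6) is Lemma 3.7 below. □

We first justify (3). This is the reduction of [1], with added noise to absorb the tail of the memory.

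**Lemma 3.4.** *There is an algorithm $\mathcal B$ satisfying (3).*

*Proof.* We use Theorem 1 of Lattimore [14]. If a convex body $\mathcal K\subset\mathbb R^d$ contains a unit ball, then the minimax expected regret over $k$ rounds of bandit feedback, against oblivious convex losses $\mathcal K\to[0,1]$, is at most $Cd^{5/2}\sqrt k\log(k\operatorname{diam}\mathcal K)$. Putting $\mathcal X$ in John's position gives an algorithm on $\mathcal X$ with regret at most $Cd^{5/2}\sqrt k\log(2dk)$.

Let $k=\lceil d^{5/3}\nu^{2/3}\rceil$, $b=\lfloor\nu H/k\rfloor$ and $\ell'=H\lceil2\log\nu\rceil$. If $b\le\ell'$, the interval has at most $k(\ell'+1)$ rounds and (3) is trivial. Otherwise $d\le k\le\nu$, and we hold each decision of Lattimore's algorithm for a block of $b$ rounds.

In block $i$, discard the first $\ell'$ rounds. Let $y_i$ be the average observed loss over the other rounds, and let $g_i$ be the corresponding average of $\tilde f_t$. Return $(y_i+U_i)/2$ to the algorithm, where the $U_i$ are independent and uniform on $[0,1]$.

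By (1), $y_i$ is within $\nu^{-2}$ of $g_i$ evaluated at the current decision. So the run is within total variation distance $k\nu^{-2}\le1/\nu$ of a run against the oblivious convex losses $(g_i+U_i)/2$. The expected regret is therefore at most
$$k(\ell'+1)+2H+Cbd^{5/2}\sqrt k\log\nu\le Cd^{5/3}H\nu^{2/3}\log\nu.\qquad\square$$

Now fix a batch. Let $g_i$ be the average of $\tilde f_t$ over slot $i$. Let $F$ be the average of the $g_i$ over the body, and let $F_*$ be the average of their minimum values. By (3) with $\nu=a^{12}$, and by (4), the expected loss of Track is at most

$$\ell+\tau(F_*+a^{-3}). \tag{7}$$

**Lemma 3.5.** *Fix the instance and all earlier decisions. The expected loss of* Probe$(z,x,x')$ *is at most*
$$(\tau-w)F(z)+\tfrac w2\big(F(x)+F(x')\big)+CaH.$$
*Its signal satisfies $|\mathbb EZ-(F(x)-F(x'))|\le2/n$ and*
$$\mathbb EZ^2\le C\Big(\frac{|x-x'|+1/a}{a\log^2n}+F(x)+F(x')-2F_*\Big).$$

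*Proof.* Given the window and the selected frames, each round of the window plays $x$ or $x'$ with equal probability. This includes rounds overwritten in line 5. All rounds outside the window play $z$, apart from at most $\ell$ of them. Each selected frame causes at most four moves between $x$ and $x'$, so the total movement is at most $2+4N|x-x'|\le Ca$. The loss bound follows from (2) and $\ell\le aH$.

Every slot used in line 6 is preceded by at least $\ell$ rounds of the same decision. For the first slot of a frame this is line 5, and for the others it follows from line 4. So by (1), $\hat e$ is within $2/n$ of $e'+e''$, where
$$e'=\frac1S\sum_{s=1}^a\frac{g_{u+s}(x)-g_{u+s}(x')}{s},\qquad e''=\frac1S\sum_{s=1}^a\frac{g_{u+s}(x')-g_{u-s}(x')}{s}.$$

The average of $e'$ over the selected frames is a random convex combination of the numbers $g_i(x)-g_i(x')$, in which all slots of the body have the same expected weight. Its mean is therefore $F(x)-F(x')$. Its second moment is at most $F(x)+F(x')-2F_*$, by Jensen's inequality and the bound
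$$(g_i(x)-g_i(x'))^2\le|g_i(x)-g_i(x')|\le g_i(x)+g_i(x')-2\min g_i.$$

Given the selected frames, the $N$ variables $e''$ are independent and have mean zero. As a function of $u$, the quantity $Se''$ is a cyclic convolution of $(g_i(x'))_i$. Its Fourier multiplier has modulus $2|\sum_{s\le a}\sin(s\vartheta)/s|$, and these classical sine sums are bounded by $1+\pi$ uniformly in $a$ and $\vartheta$. Parseval's identity gives $\mathbb E(e'')^2\le C/S^2$. So the average of the $e''$ has second moment at most $C/(NS^2)$.

Finally, $1/N\le(|x-x'|+1/a)/a$ and $S\ge c\log n$. Rounding and the error $2/n$ contribute at most $Ca^{-4}$, which the stated bound absorbs. □

The next lemma is the geometric core of the proof. If every fixed decision has expected regret at least $\varepsilon$, then some loss difference carries information about $Y$. When that information concerns only a fine resolution, either the two points are close or the signal is correspondingly large.

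**Lemma 3.6.** *There is a universal $c_0>0$ with the following property. On a finite probability space, let $F$ be a random continuous convex function on $\mathcal X$ and let $Y$ be a random point of $\mathcal X$. Put*
$$r(x)=\mathbb E[F(x)-F(Y)],\qquad \xi_j(x)=\mathbb E[F(x)\mid Y_j]-\mathbb EF(x).$$
*If $\varepsilon=\min r>0$, then there are $j\in\{0,\dots,J\}$ and $x,x'\in\mathcal X$ such that*

$$\|\xi_j(x)-\xi_j(x')\|_{3/2}>\frac{c_0\,\varepsilon}{d^9\sqrt{\omega_j}}\Big(|x-x'|^2+\frac{r(x)+r(x')}{2a\varepsilon}\Big)^{1/4}. \tag{8}$$

We prove this in Section 3.2, and first use it to finish the regret analysis.

**Lemma 3.7.** *In every batch, some option satisfies (6).*

*Proof.* All expectations are conditional on the earlier signals. Define $r$ and $\varepsilon=\min r$ from the batch average $F$, and pick $z\in\mathcal N$ with $r(z)\le\varepsilon+1/n$.

If $\varepsilon\le\varepsilon_0$, then Probe$(z,z,z)$ satisfies (6) by Lemma 3.5. If $\mathbb EF_*+a^{-3}\le\mathbb EF(Y)$, then Track satisfies (6) by (7). So assume

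$$\varepsilon>\varepsilon_0,\qquad \mathbb EF_*>\mathbb EF(Y)-a^{-3}. \tag{9}$$

Take $j,x,x'$ from Lemma 3.6 and move $x,x'$ to their nearest points in $\mathcal N$. For these new points, let $Z$ be the signal of Probe$(z,x,x')$, and put
$$R=r(x)+r(x'),\qquad \delta=\Big(|x-x'|^2+\frac{R}{2a\varepsilon}\Big)^{1/2},\qquad \psi=\mathbb E[Z\mid Y_j]-\mathbb EZ.$$
Note that $2\varepsilon\le R\le2$ and $\delta\ge a^{-1/2}$.

Since $r$ is 1-Lipschitz, moving to the net at most doubles $\delta$. Since $\xi_j$ is 2-Lipschitz, Lemma 3.5 shows that $\psi$ is within $8/n$ of the random variable on the left of (8). By (4), $8/n$ is less than half the right side of (8). Hence

$$\|\psi\|_{3/2}^2\ge\frac{c_0^2\varepsilon^2\delta}{8d^{18}\omega_j}. \tag{10}$$

By Lemma 3.5 and $w\le a^{15}\tau\varepsilon$, the left side of (6) for this probe is at most $CaH+2\tau\varepsilon(1+a^{15}R)$. Write $I=I(Y_j;Z)$. It suffices to show that $\Lambda\omega_jI\ge2\tau\varepsilon(1+a^{15}R)$. Suppose this fails. Then $\tau\varepsilon_0\le2aH$ and $n\varepsilon_0^3=d^{21}/\log^2n$ give

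$$I<\frac{4a\log^2n}{C_1d^{18}\omega_j}\,\varepsilon_0\varepsilon\,(1+a^{15}R). \tag{11}$$

Lemma 3.5 and (9) give
$$\mathbb EZ^2\le v:=C\Big(\frac{|x-x'|+1/a}{a\log^2n}+R\Big).$$
By (4) and (11), we have $v\ge a^{-3}$ and $I\le a^{-9}\le v^3$.

We now bound $\psi$ in terms of $I$. Let $\mathsf K$ be the relative entropy of the law of $Z$ given $Y_j$ with respect to the law of $Z$, so that $\mathbb E\mathsf K=I$. For $|\theta|\le1$ we have $\log\mathbb Ee^{\theta Z}\le\theta\mathbb EZ+\theta^2v$. The variational formula for relative entropy then gives $\mathsf K\ge\theta\psi-\theta^2v$.

If $|\psi|\le2v$, the choice $\theta=\psi/(2v)$ gives $|\psi|\le2\sqrt{v\mathsf K}$. Otherwise, the choice $\theta=\operatorname{sign}\psi$ gives $|\psi|\le2\min\{1,\mathsf K\}\le2\mathsf K^{2/3}$. Thus
$$\|\psi\|_{3/2}\le2\sqrt{vI}+2I^{2/3}\le4\sqrt{vI}.$$
Substituting (11), and using $R\le2$, $\log^2n\le a$ and $\varepsilon_0\le\varepsilon$, we obtain
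$$\|\psi\|_{3/2}^2\le\frac{C\varepsilon^2}{C_1d^{18}\omega_j}\Big(|x-x'|+\frac1a+\frac{a^{17}R\varepsilon_0}{\varepsilon}\Big).$$
Each term in the parentheses is at most $\delta$. For the last term, this holds because its square is at most $2a^{34}\varepsilon_0R/\varepsilon\le2a^{-5}R/\varepsilon$. For large $C_1$, this contradicts (10). □

### 3.2 Finding an Informative Pair

We prove Lemma 3.6 by showing that, if (8) always fails, then knowing $Y$ coarsely is almost as useful as knowing it exactly. In this subsection, all random functions are continuous and convex on $\mathcal X$ and live on a finite probability space. The following lemma removes one level of resolution.

**Lemma 3.8.** *Let $b\ge\beta_0$, $\beta=b^{150d}$, $0<M\le b$ and $0\le\kappa\le\beta^{-3}$. Let $g$ be a random function with mean $\bar g\ge0$, and suppose that $g(x^\circ)=0$ for a deterministic point $x^\circ$. Assume that $\xi=g-\bar g$ satisfies, for all $x,x'$,*

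$$\|\xi(x)-\xi(x')\|_{3/2}\le M\Big(|x-x'|^2+\kappa\big(1+\bar g(x)+\bar g(x')\big)\Big)^{1/4}. \tag{12}$$

*Then the following hold.*

*(i) $\|\min g\|_{10/9}\le Cd^9M$, where $C$ does not depend on $C_0$.*

*(ii) There are a deterministic map $P:\mathcal X\to\mathcal X$ and a random variable $\zeta\ge0$ with $\mathbb E\zeta\le1/b$ such that, simultaneously for all $y\in\mathcal X$,*
$$g(P(y))+b|P(y)-y|^2\le\min_{z\in\mathcal X}\big\{g(z)+\beta|z-y|^2\big\}+\zeta.$$

*Proof of Lemma 3.6.* Rescale $F$ so that $\varepsilon=1$, let $x^\circ$ minimize $r$, and replace $F$ by $F-F(x^\circ)$. The last step changes neither $r$ nor the differences of $\xi_j$. Now $\mathbb EF=r-1\ge0$ and $\mathbb EF(Y)=-1$.

Suppose that (8) never holds. Then each $F_j=\mathbb E[F\mid Y_j]$ satisfies (12) with $M=c_0d^{-9}\omega_j^{-1/2}$ and $\kappa=1/a\le\beta_J^{-3}$. Define
$$\Phi_j=\mathbb E\min_{z\in\mathcal X}\big\{F_j(z)+\beta_j|z-Y_j|^2\big\}.$$
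Taking $z=Y$ gives $\Phi_J\le-1$. Part (i), with $b=\beta_0$, gives $\Phi_0\ge-Cc_0\ge-1/3$ when $c_0$ is small.

For $j\ge1$, apply part (ii) to $F_j$ with $b=\beta_{j-1}$, so that $\beta=\beta_j/2$. Because $P$ is deterministic and $Y_{j-1}$ is a function of $Y_j$, we have $\mathbb EF_{j-1}(P(Y_{j-1}))=\mathbb EF_j(P(Y_{j-1}))$. Therefore
$$
\begin{aligned}
\Phi_{j-1}&\le\mathbb E\big[F_j(P(Y_{j-1}))+b|P(Y_{j-1})-Y_{j-1}|^2\big]\\
&\le\mathbb E\min_z\big\{F_j(z)+\tfrac12\beta_j|z-Y_{j-1}|^2\big\}+1/\beta_{j-1}\\
&\le\Phi_j+1/\beta_j+1/\beta_{j-1}.
\end{aligned}
$$
The last step uses $|z-Y_{j-1}|^2\le2|z-Y_j|^2+2\beta_j^{-2}$. Summing over $j$ gives $\Phi_0\le-1+4/\beta_0<-1/3$, a contradiction. □

To prove Lemma 3.8, we need to turn pointwise control of a random convex function into control of its minimum.

**Lemma 3.9.** *Let $\phi\ge0$ be continuous and convex on $\mathcal X$ with $\phi(x^\circ)=0$, and let $V$ be a random function.*

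*(a) For $\Delta>0$, put $K=\{x\in\mathcal X:\phi(x)\le\Delta\}$ and $K^+=\mathcal X\cap(x^\circ+8d(K-K))$. Suppose that for every $x$,*
$$\mathbb P\Big(|V(x)-\phi(x)|>\frac{\max\{\Delta,\phi(x)\}}{48d^3}\Big)\le q.$$
*Then, with probability at least $1-60d^2q$, we have $V\ge-32d^3\Delta$ on $\mathcal X$ and $V\ge\Delta$ on $\mathcal X\setminus K^+$.*

*(b) If $m>0$ and $\|V(x)-\phi(x)\|_{3/2}^4\le m^3\max\{m,\phi(x)\}$ for every $x$, then $\|(\min V)_-\|_{10/9}\le Cd^9m$.*

*Proof.* (a) Translate so that $x^\circ=0$. Put $\alpha=1/(2d^2)$, $s=1/(8d^3)$ and $\theta=s/6$. A convex body with centroid $\bar x$ satisfies $-(K-\bar x)\subset d(K-\bar x)$, and hence

$$K-K\subset(d+1)(K-\bar x). \tag{13}$$

So $\Omega=K+\alpha(K-K)$ has volume at most $e\operatorname{vol}K$.

Call $x\in\Omega\cap\mathcal X$ *bad* if $|V(x)-\phi(x)|>\theta\max\{\Delta,\phi(x)\}$. By Markov's inequality, with probability at least $1-60d^2q$ the bad points have volume at most $(\alpha/10)\operatorname{vol}K$. We work on this event.

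Fix $y\in\mathcal X$, and let $\|\cdot\|_K$ be the norm with unit ball $K-K$. Put
$$\mu=\min\{s/2,\ \alpha/\|y\|_K\},\qquad \hat x=\frac{x+\mu y}{1+\mu}\quad\text{for }x\in K.$$
Then $\hat x\in\Omega\cap\mathcal X$. Since $(1+\mu)^d\le2$, the points $x\in K$ for which $x$ or $\hat x$ is bad form at most a $3\alpha/10$ fraction of $K$. For every other $x\in K$, convexity gives

$$\mu V(y)\ge(1+\mu)V(\hat x)-(1+\theta)\Delta. \tag{14}$$

If $y\in K^+$, then $\mu=s/2$. Since $V(\hat x)\ge-\theta\Delta$, inequality (14) gives $V(y)\ge-4\Delta/s=-32d^3\Delta$.

If $y\notin K^+$, then $\|\mu y\|_K=\alpha$. Every chord of $K$ has length at most 1 in this norm. Integrating over the chords parallel to $y$ shows that $x+\mu y\notin K$ for at least an $\alpha$ fraction of $K$. Also,
$$\operatorname{vol}\big((1+s)K\setminus K\big)\le(e^{\alpha/4}-1)\operatorname{vol}K\le(\alpha/2)\operatorname{vol}K.$$
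So there is $x\in K$ such that $x+\mu y\notin(1+s)K$ and neither $x$ nor $\hat x$ is bad.

Let $\gamma=(1+s)/(1+\mu)>1$. The point $\hat x/\gamma$ lies in $\mathcal X\setminus K$, so $\phi(\hat x)\ge\gamma\phi(\hat x/\gamma)>\gamma\Delta$. Hence $V(\hat x)\ge(1-\theta)\gamma\Delta$, and (14) gives
$$\mu V(y)\ge\big((1-\theta)(1+s)-1-\theta\big)\Delta\ge s\Delta/2\ge\mu\Delta.$$

(b) For $\Delta\ge m$, Markov's inequality lets us take $q=(48d^3)^{3/2}(m/\Delta)^{9/8}$ in (a). Thus
$$\mathbb P(\min V<-32d^3\Delta)\le C(d^6m/\Delta)^{9/8}.$$
This also holds trivially for $\Delta<m$. Since $10/9<9/8$, integrating the tail proves the claim. □

*Proof of Lemma 3.8.* Taking $x'=x^\circ$ in (12) and using $\kappa M\le1$ gives
$$\|\xi(x)\|_{3/2}^4\le M^4(2+\kappa\bar g(x))\le(2M)^3\max\{2M,\bar g(x)\}.$$
Lemma 3.9(b) proves (i). Put $W=-\min g\ge0$. For large $C_0$ we have $\|W\|_{10/9}\le b^2$.

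For (ii), let $p(y)$ minimize $\bar g(z)+\beta|z-y|^2$ over $z\in\mathcal X$, and let $\phi(y)$ be the minimum value. Define
$$U(y)=g(p(y))+\beta|p(y)-y|^2,\qquad V(y)=\min_{z\in\mathcal X}\{g(z)+\beta|z-y|^2\}.$$
The Moreau envelopes $\phi$ and $V$ are continuous and convex, and $p$ is continuous. Also $0\le\phi\le\beta$, $\phi(x^\circ)=0$, and $U\ge V\ge-W$.

*Step 1: $p(y)$ is nearly optimal for each fixed $y$.* The random function $z\mapsto g(z)+\beta|z-y|^2-U(y)$ has minimum $V(y)-U(y)$. Its mean is
$$\phi_y(z)=\bar g(z)+\beta|z-y|^2-\phi(y)\ge\beta|z-p(y)|^2,$$
which vanishes at $p(y)$. It differs from this mean by $\xi(z)-\xi(p(y))$. Since $\bar g(z)\le\phi_y(z)+\beta$ and $\bar g(p(y))\le\beta$, inequality (12) gives
$$\|\xi(z)-\xi(p(y))\|_{3/2}^4\le b^4\big(2\phi_y(z)/\beta+3/\beta^2\big)\le m^3\max\{m,\phi_y(z)\},$$
with $m=b^2\beta^{-1/3}$. By Lemma 3.9(b),

$$\mathbb E[U(y)-V(y)]\le Cd^9m\le b^{3-50d}. \tag{15}$$

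Moreover, $U(y)-\phi(y)=\xi(p(y))$ has expected absolute value at most $2b$ by (12). So

$$\mathbb E|V(y)-\phi(y)|\le3b. \tag{16}$$

It remains to make the guarantee uniform in $y$. Define $K$ and $K^+$ from $\phi$ as in Lemma 3.9(a), with $\Delta=b^{42}$.

*Step 2: points outside $K^+$.* For these points set $P(y)=x^\circ$, so that the left side of (ii) is at most $b$. By (16) and Lemma 3.9(a), the event $\mathcal E$ that $V\ge\Delta$ on $\mathcal X\setminus K^+$ fails with probability at most $Cd^5b/\Delta\le b^{-40}$. Thus the inequality in (ii) holds for all these points with error $\zeta_1=(b+W)\mathbf 1_{\mathcal E^c}$. Hölder's inequality gives $\mathbb E\zeta_1\le2b^2\cdot b^{-4}=2b^{-2}$.

*Step 3: points inside $K^+$.* Let $\lambda=b^{-44}$, let $X$ be uniform on $K$, and put
$$\tilde y=(1-\lambda)y+\lambda X\in K^+,\qquad P(y)=\mathbb E_X\,p(\tilde y).$$
By Jensen's inequality and $2b\le\beta$,
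$$g(P(y))+b|P(y)-y|^2\le\mathbb E_XU(\tilde y)+2b\lambda^2.$$

By (13), $\operatorname{vol}K^+\le(8d(d+1))^d\operatorname{vol}K\le b^d\operatorname{vol}K$. So the density of $\tilde y$ with respect to the uniform distribution on $K^+$ is at most $b^{45d}$. Write $\operatorname{avg}$ for a uniform average. Since $U-V\ge0$ and $V$ is convex,
$$\mathbb E_XU(\tilde y)\le b^{45d}\operatorname{avg}_{K^+}(U-V)+V(y)+\lambda\big(W+\operatorname{avg}_K|V|\big).$$
The inequality in (ii) therefore holds on $K^+$ with error
$$\zeta_2=2b\lambda^2+b^{45d}\operatorname{avg}_{K^+}(U-V)+\lambda\big(W+\operatorname{avg}_K|V|\big),$$
which does not depend on $y$. By (15) and (16),
$$\mathbb E\zeta_2\le2b^{-87}+b^{3-5d}+b^{-44}(b^2+b^{42}+3b)\le3b^{-2}.$$
Taking $\zeta=\zeta_1+\zeta_2$ gives $\mathbb E\zeta\le5b^{-2}\le1/b$. □

## 4 A MATCHING LOWER BOUND

We return to general $L$ and $D$. Dekel et al. [10] keep their random walk bounded by clipping it, which would destroy convexity here. We instead pass the walk through the logistic function and restore convexity with a small quadratic term.

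**Theorem 4.1.** *Let $\mathcal X$ be any convex body of diameter $D$. Consider the $\rho$-discounted model with $\rho\in[1/2,1)$, or the finite memory model with $H\ge2$. If $T\ge CH$, then for every algorithm $\mathcal A$ there are losses satisfying Assumptions 2 and 4 such that*
$$\mathbb E[\mathrm{Regret}_{\mathcal A}]\ge c\,LDH^{5/6}\Big(\frac{T}{\log(T/H)}\Big)^{2/3}.$$

*Proof.* We construct random losses, so we may assume that $\mathcal A$ is deterministic. Put
$$m=\Big\lfloor\frac{H+1}3\Big\rfloor,\quad k=\Big\lfloor\frac{T+1}m\Big\rfloor-1,\quad q=\lfloor\log_2k\rfloor+1,\quad \varepsilon=(128q^2k)^{-1/3}.$$
Then $H/4\le m\le H$, and $k$ is within a constant factor of $T/H$.

Choose $x_+,x_-\in\mathcal X$ at distance $D$. The affine function
$$u(x)=D^{-2}\langle2x-x_+-x_-,\ x_+-x_-\rangle$$
maps $\mathcal X$ into $[-1,1]$, with $u(x_\pm)=\pm1$. Let $u_i$ be the average of $u(x_t)$ over $(i-1)m<t\le im$, and set $u_0=0$.

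Let $p(i)$ be $i$ minus the largest power of 2 dividing $i$. Set $W_0=0$ and $W_i=W_{p(i)}+\eta_i$, where the $\eta_i$ are independent $N(0,1/(8q))$ variables. Each $W_i$ is a sum of at most $q$ increments, so $\mathbb P(|W_i|>1)\le1/8$. Each index lies in at most $q$ of the intervals $(p(i),i]$, because intervals of equal length are disjoint.

Draw an independent uniform sign $\chi$, and let $\sigma(s)=1/(1+e^{-s})$. Define
$$\varphi_i(u)=\sigma(W_i+\varepsilon\chi u)+\varepsilon^2u^2\qquad\text{for }|u|\le1,$$
and extend $\varphi_i$ to $\mathbb R$ by its tangent lines. Since $|\sigma'|,|\sigma''|\le1$, this function is convex and 3-Lipschitz. For $1\le i\le k$ and $im\le t<(i+1)m$, set
$$f_t(h_t)=\gamma\big(\varphi_i(u_i)+|u_i-u_{i-1}|\big),\qquad \gamma=LD\sqrt m/40.$$
All other losses are zero.

These losses are admissible. They involve decisions at lags of at most $3m-2\le H-1$, and in the discounted model $\rho^{H-1}\ge1/4$. So $u_i$ and $u_{i-1}$ are affine functions of $h_t$ with Lipschitz constant at most $8/(D\sqrt m)$. Hence $f_t$ is convex and $L$-Lipschitz, and its values during play lie in $[0,4\gamma]\subset[0,GD]$.

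Let $O_i=W_i+\varepsilon\chi u_i$, with $O_0=0$. The learner's observations are determined by its decisions and the $O_i$, and $u_i$ is a function of $O_1,\dots,O_{i-1}$. Given these earlier values and $\chi$, the variable $O_i$ is Gaussian with mean $O_{p(i)}+\varepsilon\chi(u_i-u_{p(i)})$ and variance $1/(8q)$.

Let $\mathbb P_\pm$ be the laws of $(O_i)_{i\le k}$ given $\chi=\pm1$, and put $\Gamma=\sum_{i=1}^k|u_i-u_{i-1}|$. The chain rule gives

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)=16q\varepsilon^2\,\mathbb E_+\sum_{i=1}^k(u_i-u_{p(i)})^2\le32q^2\varepsilon^2\,\mathbb E_+\Gamma\le64q^2\varepsilon^2\,\mathbb E\Gamma. \tag{17}$$

We compare the learner with the constant decision that has $u(x)=-\chi$. Since $\sigma$ is increasing and $\sigma'\ge1/10$ on $[-2,2]$,
$$\sigma(W_i+\varepsilon\chi u_i)-\sigma(W_i-\varepsilon)\ge\frac\varepsilon{10}\big(1+\chi u_i-2\cdot\mathbf 1\{|W_i|>1\}\big).$$
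Also $\mathbb E[\chi u_i]\ge-\mathrm{TV}$, where $\mathrm{TV}$ is the total variation distance between $\mathbb P_+$ and $\mathbb P_-$. Therefore
$$\frac{\mathbb E[\mathrm{Regret}_{\mathcal A}]}{\gamma m}\ge\frac{\varepsilon k}{10}\Big(\frac34-\mathrm{TV}\Big)+\mathbb E\Gamma-\varepsilon^2k-1.$$

If $\mathbb E\Gamma\le\varepsilon k$, then (17) and Pinsker's inequality give $\mathrm{TV}\le1/2$. Otherwise we use $\mathbb E\Gamma>\varepsilon k$ and $\mathrm{TV}\le1$. In both cases the right side is at least $\varepsilon k/40-\varepsilon^2k-1$, which is at least $\varepsilon k/80$ when $T/H$ is large. Some realization of the losses therefore forces regret at least
$$\frac{\gamma m\varepsilon k}{80}\ge c\,LDH^{3/2}\Big(\frac{T/H}{\log(T/H)}\Big)^{2/3}.\qquad\square$$

In both models $G$ is of order $L\sqrt H$, so Theorems 3.3 and 4.1 differ only by the factor $Cd^7$.

## 5 CONCLUSION

For bounded Lipschitz convex losses in any fixed dimension, we have shown that the minimax regret of BCO-M and of discounted BCO-UM has order $LDH^{5/6}(T/\log(T/H))^{2/3}$. This answers the question in [9] about oblivious adversaries: regret $o(T^{2/3})$ is attainable, and the largest possible saving is a factor of order $\log^{2/3}T$. The upper bound holds for every exponentially stable history operator.

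### 5.1 Future Work

We have not determined the dependence on the dimension, and we have made little effort to reduce the exponent 7. It also remains open whether an efficient algorithm attains the optimal rate. The probes are explicit, but both the rule for choosing them and the subroutine $\mathcal B$ come from minimax arguments.

## REFERENCES

[1] Raman Arora, Ofer Dekel, and Ambuj Tewari. 2012. Online Bandit Learning against an Adaptive Adversary: from Regret to Policy Regret. arXiv:1206.6400

[2] Amir R. Asadi, Emmanuel Abbe, and Sergio Verdú. 2018. Chaining Mutual Information and Tightening Generalization Bounds. In *NeurIPS*.

[3] Alireza Bakhtiari, Kevin Jamieson, Tor Lattimore, and Lillian Ratliff. 2026. Adversarial Bandit Convex Optimization with $d^{3/2}\sqrt n$ Regret. arXiv:2611.33531

[4] Sébastien Bubeck, Ofer Dekel, Tomer Koren, and Yuval Peres. 2015. Bandit Convex Optimization: $\sqrt T$ Regret in One Dimension. arXiv:1502.06398

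[5] Sébastien Bubeck and Ronen Eldan. 2016. Multi-scale Exploration of Convex Functions and Bandit Convex Optimization. In *COLT*.

[6] Sébastien Bubeck, Ronen Eldan, and Yin Tat Lee. 2016. Kernel-based Methods for Bandit Convex Optimization. arXiv:1607.03084

[7] Asaf Cassel and Tomer Koren. 2020. Bandit Linear Control. arXiv:2007.00759

[8] Nicolò Cesa-Bianchi, Ofer Dekel, and Ohad Shamir. 2013. Online Learning with Switching Costs and Other Adaptive Adversaries. arXiv:1302.4387

[9] Jiho Cha. 2024. Bandit Convex Optimization with Unbounded Memory. KDD'24.

[10] Ofer Dekel, Jian Ding, Tomer Koren, and Yuval Peres. 2014. Bandits with Switching Costs: $T^{2/3}$ Regret. In *STOC*. arXiv:1310.2997

[11] Chenyu Gan. 2026. Optimal Bandits with Switching Costs: $(T/\log(T))^{2/3}$ Regret. arXiv:2611.29438

[12] Paula Gradu, John Hallman, and Elad Hazan. 2020. Non-Stochastic Control with Bandit Feedback. arXiv:2008.05523

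[13] Raunak Kumar, Sarah Dean, and Robert Kleinberg. 2022. Online Convex Optimization with Unbounded Memory. arXiv:2210.09903

[14] Tor Lattimore. 2020. Improved Regret for Zeroth-Order Adversarial Bandit Convex Optimisation. arXiv:2006.00475

[15] Daniel Russo and Benjamin Van Roy. 2016. An Information-Theoretic Analysis of Thompson Sampling. *Journal of Machine Learning Research* 17.

[16] Arun Suggala, Y. Jennifer Sun, Praneeth Netrapalli, and Elad Hazan. 2024. Second Order Methods for Bandit Optimization and Control. arXiv:2402.08929

[17] Y. Jennifer Sun and Zhou Lu. 2024. Tight Rates for Bandit Control Beyond Quadratics. arXiv:2410.00993
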